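# How much can repetition amplify noise in continual linear regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evron et al. (2022) proved that repeating jointly realizable regression tasks drives forgetting to zero, at a rate that involves no condition number. We determine how far such guarantees extend to tasks that disagree slightly. Let $\sigma^2$ be the least mean squared distance from a single predictor to the solution spaces of $T$ tasks in $d$ dimensions. A learner initialized at that predictor forgets $(1+o(1))T\sigma^2$ in the worst single pass. Under a cyclic ordering, its worst-case forgetting is
$$\frac{T^2}{\pi^4}\big(\ln\min\{T,d\}+O(1)\big)^2\sigma^2 .$$
The logarithm is an overshoot: the worst limiting value of any run is exactly $\sigma^2/\sin^2(\pi/2T)$. In high dimensions, every change of the cyclic order multiplies the worst case by another factor of order $T^2\log^2T$. In particular, eight tasks, each seen once per cycle, can amplify noise without bound.

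## 1 Introduction

A continual learner fits tasks one at a time, and fitting a new task may damage its performance on earlier ones. Evron et al. (2022) studied the worst case of this *forgetting* in overparameterized linear regression. They showed that a single pass can forget almost everything, while cyclic and random repetition make forgetting vanish uniformly over the data. Their rates have since been improved to $O(T^2/n)$ after $n$ cycles (Swartworth et al., 2023) and to $O(1/k)$ after $k$ random iterations (Dereziński and Dong, 2026; Schliserman and Koren, 2026).

These results assume that one predictor solves all tasks exactly. Removing that assumption is the first open direction listed by Evron et al. Without it, forgetting cannot vanish. One can still hope that it stays within a modest factor of the loss of joint training, uniformly over the data. We find the best possible factor.

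**Our Contributions.** We call this factor the *amplification* and prove the following.

- **A single pass** has worst-case amplification $(1+o(1))T$.
- **Cyclic repetition makes it worse.**
  - In the limit of a run, the worst-case amplification is exactly $1/\sin^2(\pi/2T)\approx4T^2/\pi^2$.
  - During a run, it is $T^2(\ln\min\{T,d\}+O(1))^2/\pi^4$. This is our main result. Single-sample tasks already attain this order, so it also holds for the classical Kaczmarz method.
- **Changing the cycle compounds the damage.** For even $T$, running $R$ cyclic orders in succession gives amplification $(\Theta(T\log T))^{2R}$.

For comparison, a random ordering at most doubles the optimal loss in expectation.

## 2 Problem setting

A collection $S$ consists of $T\ge2$ tasks $(X_m,y_m)$ in dimension $d\ge2$, with $\|X_m\|\le1$ and $\operatorname{rank}X_m<d$. Each *solution space* $\mathcal W_m=\{w:X_mw=y_m\}$ is nonempty, but these spaces need not share a point.

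Tasks arrive in an ordering $\tau:\mathbb N^+\to[T]$. The learner starts at $w_0=0$ and trains each task to convergence by gradient descent. Thus $w_t$ is the orthogonal projection of $w_{t-1}$ onto $\mathcal W_{\tau(t)}$. As in Evron et al., the forgetting is
$$F_{\tau,S}(k)=\frac1k\sum_{t=1}^k\|X_{\tau(t)}w_k-y_{\tau(t)}\|^2 .$$

**Notation.** Let $Q_m=X_m^+X_m$ and $P_m=I-Q_m$. For a tuple of vectors $s=(s_1,\dots,s_T)$, write $\|s\|^2=\sum_m\|s_m\|^2$. The letter $C$ denotes an absolute constant. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Definition 1 (Noise level).** Let
$$D_S(w)=\frac1T\sum_{m=1}^T\operatorname{dist}(w,\mathcal W_m)^2,\qquad \sigma_S^2=\min_wD_S(w).$$
A minimizer of $D_S$ is an *offline solution*.

If each task has its own teacher, then $\sigma_S^2$ is at most the variance of the teachers. Call a task *whitened* if $X_m$ has orthonormal rows. For whitened tasks, $D_S$ is the average training loss and $\sigma_S^2$ is the loss of joint training.

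For deterministic orderings, we only consider times $k$ at which all tasks have been seen equally often. Then $F_{\tau,S}(k)\le D_S(w_k)$, with equality for whitened tasks. All our constructions are whitened, so we describe them by their solution spaces. They extend to larger $d$ by adding zero features.

**Definition 2 (Amplification).** The amplification $A_\tau(k)$ is the supremum of $F_{\tau,S}(k)/\sigma_S^2$ over collections of $T$ tasks in $\mathbb R^d$ for which $\sigma_S>0$ and $w_0=0$ is an offline solution.

The learner therefore starts at the best predictor, and any increase in its loss is caused by the noise. Eq. (3) below handles other starting points.

## 3 Forgetting dynamics

Fix any reference point $\bar w$. Let the *offset* $\xi_m\in\operatorname{range}Q_m$ be the shortest vector from $\bar w$ to $\mathcal W_m$. Then $\|\xi\|^2=T\,D_S(\bar w)$. Since $D_S$ is convex with gradient $-\frac2T\sum_m\xi_m$ at $\bar w$, this point is an offline solution exactly when $\sum_m\xi_m=0$.

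**An energy identity.** With $m=\tau(t)$, the error $e_t=w_t-\bar w$ satisfies
$$e_t=P_me_{t-1}+\xi_m. \tag{1}$$
Iteration $t$ *erases* the component $r_t=Q_me_{t-1}$ and replaces it by $\xi_m$. Its step is $s_t=\xi_m-r_t$, and by orthogonality
$$\|e_t\|^2+\|r_t\|^2=\|e_{t-1}\|^2+\|\xi_m\|^2. \tag{2}$$

**Separating noise from initialization.** Let $\tilde w_k$ be the iterate of a run started at $\bar w$. By (1), $w_k-\tilde w_k=-P_{\tau(k)}\cdots P_{\tau(1)}\bar w$. The triangle inequality gives
$$\sqrt{F_{\tau,S}(k)}\le\sqrt{D_S(\tilde w_k)}+\|\bar w\|\sqrt{F^0_\tau(k)}, \tag{3}$$
where $F^0_\tau(k)$ is the worst-case forgetting over collections realizable by a predictor of norm at most one. Earlier work bounds the second term. We study the first.

**From steps to forgetting.** We use the discrete Wirtinger inequality (Fan et al., 1955). If $z_0=z_T=0$, then
$$\sum_{m=1}^T\|z_m-z_{m-1}\|^2\ge4\sin^2\Big(\frac{\pi}{2T}\Big)\sum_{m=1}^T\|z_m\|^2, \tag{4}$$
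with equality for $z_m=\sin(\pi m/T)$.

**Lemma 3.** Let $v_0,\dots,v_T$ be the iterates of one pass over all tasks, with steps $s=(s_1,\dots,s_T)$. Then
$$\sqrt{D_S(v_T)}\le\frac{\|s\|}{2\sqrt T\sin(\pi/2T)}+\|v_T-v_0\| .$$

*Proof.* Each solution space contains one of $v_1,\dots,v_T$, so $T\,D_S(v_T)\le\sum_m\|v_m-v_T\|^2$. Put $z_m=v_m-v_T+(1-m/T)(v_T-v_0)$. This sequence vanishes at both ends, and its increments are the steps minus their mean. Apply (4) and the triangle inequality. ∎

## 4 Arbitrary task orderings

We begin with an arbitrary sequence of tasks, each seen once.

**Theorem 4 (One pass).** For $k=T$ and $\tau(t)=t$, we have $A_\tau(T)=(1+o(1))T$ as $T\to\infty$.

The upper bound follows from (2). The lower bound accumulates all the noise in one direction and then turns the error toward the earlier samples. The proof is in Appendix A.

## 5 Cyclic task orderings

Now let $\tau$ repeat $1,\dots,T$, and let $M=P_T\cdots P_1$ be the cyclic operator. Eq. (2) allows the squared error to grow linearly in time. The question is how much of this error the tasks can detect.

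### 5.1 Warm up: The limit of a run

One cycle maps the error $e$ to $Me+v$, where $v$ lies in the span of the task row spaces. On that span $\|M\|<1$, and on its orthogonal complement $M$ is the identity. Every run therefore approaches a closed cycle of $T$ iterates.

**Theorem 5 (Worst limit cycle).** Over all collections with $\sigma_S>0$,
$$\sup_S\ \lim_{n\to\infty}\frac{F_{\tau,S}(nT)}{\sigma_S^2}=\frac1{\sin^2(\pi/2T)} .$$
The supremum is approached by single-sample tasks in $\mathbb R^2$ with offline solution $0$.

*Proof.* Let $\bar w$ be an offline solution. Summing (2) around the limit cycle gives $\|r\|=\|\xi\|$. Hence $\|s\|\le2\sqrt T\sigma_S$, and Lemma 3 gives the upper bound.

For $T=2$, two parallel lines attain the bound. For $T\ge3$, let $\psi_m=\sin(\pi m/T)$, and let $v_m$ be the unit vector at angle $\epsilon\psi_m$. Take $\mathcal W_m$ to be the line through $v_m$ parallel to $v_m+v_{m-1}$.

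The step $v_m-v_{m-1}$ is perpendicular to this line, so $v_0,\dots,v_T$ is a closed cycle of projections. The lines are not all parallel, so it attracts every run. The offsets from the origin are $(v_m-v_{m-1})/2$, which sum to zero. As $\epsilon\to0$,
$$T\sigma_S^2\sim\frac{\epsilon^2}4\sum_m(\psi_m-\psi_{m-1})^2,\qquad T\,D_S(v_T)\sim\epsilon^2\sum_m\psi_m^2 .$$
The equality case of (4) completes the proof. ∎

### 5.2 Main Result: Worst-case amplification

Convergence to the limit cycle can be arbitrarily slow, so Theorem 5 gives no guarantee at any fixed time. In fact, exchanging its limit and supremum changes the answer by an unbounded factor.

**Theorem 6 (Worst-case cyclic amplification).** Let $\Lambda=\ln\min\{T,d\}$. Under the cyclic ordering,
$$\frac T{\pi^2}(\Lambda-C)\ \le\ \sqrt{A_\tau(nT)}\ \le\ \frac T{\pi^2}(\Lambda+C).$$
The upper bound holds for every $n\ge1$, and the lower bound for all sufficiently large $n$, depending on $T$ and $d$. With single-sample tasks, the lower bound holds with $4\pi^2$ in place of $\pi^2$.

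Moreover, for every collection and every initialization $w_0$,
$$\sqrt{D_S(w_{nT})}\le\frac T{\pi^2}(\Lambda+C)\sqrt{D_S(w_0)}. \tag{5}$$

Together with Theorem 5, this gives $\sup_nA_\tau(nT)=\Theta(T^2\Lambda^2)$ for all $T,d\ge2$. The proof is in Appendices B and C.

**Proof sketch for the upper bound.** The same offsets enter in every cycle. As a result, the vector erased in cycle $n$ is a partial sum of the Taylor series of a rational function. Eq. (2) bounds this function on the unit disc. Partial sums of a function bounded by one can still reach about $\frac1\pi\ln n$ (Landau, 1913). Our function has degree at most $d$, and it stays bounded in a wedge of angle about $1/T$ outside the disc. These two facts cap the logarithm at $\ln d$ and $\ln T$, respectively. Lemma 3 contributes the remaining factor $T/\pi$.

**Proof sketch for the lower bound.** For nearly parallel solution spaces, many cycles approximate a linear differential equation. We choose the spaces so that this equation describes $N\asymp\min\{T,d\}$ weakly damped oscillators, with frequencies $\frac14,\frac54,\frac94,\dots$. They store the incoming noise and release it together, producing a spike of height about $\frac1\pi\ln N$. We direct the spike into the extremal profile of (4).

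Combining (3) and (5) with the bound $F^0_\tau(nT)=O(T^2/n)$ of Swartworth et al. (2023) gives the non-realizable form of the cyclic guarantee.

**Corollary 7.** For every collection, every $\bar w$ and every $n\ge1$,
$$\sqrt{F_{\tau,S}(nT)}\le\frac T{\pi^2}(\Lambda+C)\sqrt{D_S(\bar w)}+\frac{CT}{\sqrt n}\|\bar w\| .$$
By Theorem 6, the first coefficient is optimal up to the value of $C$.

**Remark 8 (Symmetric cycles).** If $M$ is symmetric, as in the back-and-forth setting of Evron et al., the logarithm disappears and the amplification is $O(T^2)$. See Appendix B.

### 5.3 Changing the cycle

An *$R$-phase ordering* consists of $R$ consecutive phases. Each phase repeats one permutation of $[T]$ for a whole number of cycles. Let $A_R$ be the supremum of the amplification at the end of such an ordering, over all permutations, phase lengths and dimensions.

**Theorem 9 (Amplification compounds).** For even $T\ge4$ and every $R\ge1$,
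$$\Big(\frac14\cot\Big(\frac\pi T\Big)\max\Big\{2,\ \frac{\ln T}\pi-C\Big\}\Big)^R\ \le\ \sqrt{A_R}\ \le\ \Big(\frac T{\pi^2}(\ln T+C)\Big)^R .$$
The lower bound alternates between just two permutations.

For $T=8$, this gives $A_R\ge1.45^R$. So visiting every task in every cycle gives no dimension-free protection against noise. The proof is in Appendix D.

## 6 Random task orderings

For contrast, we record a finite-time form of the error doubling familiar from normalized least-mean-squares filters. It concerns the loss averaged over all $T$ tasks.

**Proposition 10.** If $\tau$ is uniform i.i.d. and $w_0$ is an offline solution, then $\mathbb E\,D_S(w_k)\le2\sigma_S^2$ for every $k$.

*Proof.* Take $\bar w=w_0$. Since the offsets sum to zero, $\mathbb E\,D_S(w_k)=\sigma_S^2+\mathbb E\|r_{k+1}\|^2$. By (1),
$$e_k=\sum_{t=1}^kP_{\tau(k)}\cdots P_{\tau(t+1)}\xi_{\tau(t)} .$$
Term $t$ has mean zero given $\tau(t+1),\dots,\tau(k)$, so the terms are uncorrelated. Its law depends only on $k-t$. Hence $\mathbb E\|e_k\|^2$ is nondecreasing in $k$, and (2) gives $\mathbb E\|r_{k+1}\|^2\le\sigma_S^2$. ∎

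## 7 Related Work

**Theoretical results for forgetting.** The closest works are Evron et al. (2022), whose setting we use, and Swartworth et al. (2023). Both assume joint realizability. Lin et al. (2023) allow noise and different teachers, with Gaussian features. Cai and Diakonikolas (2024) treat conflicting tasks in cyclic order and show that vanishing excess loss requires strong regularization. We study the unregularized learner on arbitrary data, for which we know of no earlier sharp bound relative to joint training.

**Kaczmarz method.** Convergence to a limit cycle on inconsistent systems is classical (Tanabe, 1971), and so is the use of underrelaxation to approach a least-squares solution (Censor et al., 1983). Noise bounds such as that of Needell (2010) control the distance to the solution and depend on the condition number. Eq. (5) controls the residual without one. Oswald and Zhou (2015) and Yu and Diakonikolas (2026) study cyclic convergence rates. The logarithm in the former comes from triangular truncation, whereas ours comes from summing over cycles.

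**Sources of our techniques.** Eq. (2) is the energy relation of adaptive filtering (Sayed and Rupp, 1996). Our wedge estimate is an affine analogue of known numerical range bounds for products of projections (Badea and Seifert, 2016; Swartworth et al., 2023). Integrating by parts against a rational function of bounded degree follows LeVeque and Trefethen (1984). The quarter-shifted frequencies imitate the zeros of Bessel functions. Widely separated angles, which we use in Theorem 9, also appear in constructions of divergent products of projections (Kopecká and Paszkiewicz, 2015).

## 8 Conclusion

Uniform guarantees for cyclic continual regression extend to non-realizable tasks, at an unavoidable price of order $T^2\log^2\min\{T,d\}$ times the noise. In high dimensions, that price is paid again whenever the cycle changes.

Our lower bounds use adversarial noise and a limit of many cycles. We have not determined how soon the peak can occur, the sharp leading constant for single-sample tasks, or the amplification of independent random label noise.

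## References

- C. Badea and D. Seifert. Ritt operators and convergence in the method of alternating projections. *J. Approx. Theory*, 2016.
- X. Cai and J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873, 2024.
- Y. Censor, P. Eggermont, and D. Gordon. Strong underrelaxation in Kaczmarz's method for inconsistent systems. *Numer. Math.*, 1983.
- M. Dereziński and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- K. Fan, O. Taussky, and J. Todd. Discrete analogs of inequalities of Wirtinger. *Monatsh. Math.*, 1955.
- E. Kopecká and A. Paszkiewicz. Strange products of projections. arXiv:1508.05029, 2015.
- E. Landau. Abschätzung der Koeffizientensumme einer Potenzreihe. *Arch. Math. Phys.*, 1913.
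- R. LeVeque and L. Trefethen. On the resolvent condition in the Kreiss matrix theorem. *BIT*, 1984.
- S. Lin, P. Ju, Y. Liang, and N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.
- D. Needell. Randomized Kaczmarz solver for noisy linear systems. *BIT*, 2010.
- P. Oswald and W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. *Linear Algebra Appl.*, 2015.
- A. Sayed and M. Rupp. Error-energy bounds for adaptive gradient algorithms. *IEEE Trans. Signal Process.*, 1996.
- M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
- W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong. Nearly optimal bounds for cyclic forgetting. *NeurIPS*, 2023.
- K. Tanabe. Projection method for solving a singular system of linear equations and its applications. *Numer. Math.*, 1971.
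- R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

## Appendix A. Supplementary material: One pass (Theorem 4)

Take $\bar w=0$. By (2), $\|e_T\|\le\sqrt T\sigma_S$, so $D_S(w_T)\le(\sqrt T+1)^2\sigma_S^2$.

For the lower bound, work in $\mathbb R^2$, where a nonzero offset determines its line. Let $\ell=\lceil\sqrt T\rceil$ and $T'=T-\ell-1$. Set $v_1=\xi_1=(1,0)$. For $2\le t\le T'$, choose a unit offset $\xi_t\perp v_{t-1}$. The next iterate is then $v_t=v_{t-1}+\xi_t$. Thus $\|v_t\|^2=t$, and step $t$ turns the iterate by $\delta_t=\arctan(1/\sqrt{t-1})$ in a direction of our choice.

Until time $T'-2\ell$, always turn toward the first axis. Since $\delta_{t-1}\le2\delta_t$, the angle to that axis stays at most $\delta_t$. In the last $2\ell$ steps, turn toward the second axis. These turns sum to $2+o(1)>\pi/2$, so $v_{T'}$ ends at angle $o(1)$ from the second axis. All but $o(T)$ of the offsets also make an angle $o(1)$ with that axis. Each of their tasks has loss $(\langle\xi_t,v_{T'}\rangle-1)^2=(1-o(1))T$.

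Finally, prepend $\ell$ copies of the line with offset $-v_{T'}/\ell$, followed by the parallel line through the origin. This prefix returns the learner to $0$. The $T$ offsets now sum to zero and have norm at most one. So $0$ is an offline solution, $\sigma_S\le1$, and the forgetting is at least $(1-o(1))T$. ∎

## Appendix B. Proving the upper bound (Theorem 6)

It suffices to prove (5). Take $\bar w=w_0$. If $\xi=0$, nothing moves. Otherwise rescale so that $\|\xi\|=1$, which makes $D_S(w_0)=1/T$.

**Step 1: A generating function.** A cycle started at error $e$ ends at $Me+v$. The tuple of vectors that it erases is $Le+r^{(1)}$, where $L$ is linear. Eq. (2) gives $\|v\|\le1$ and $\|r^{(1)}\|\le1$.

Our run has $e_{nT}=\sum_{j<n}M^jv$. The tuple $r^{(n)}$ erased in cycle $n$ is therefore the sum of the first $n$ Taylor coefficients of
$$\hat r(z)=r^{(1)}+zL(I-zM)^{-1}v .$$

**Step 2: Bounds on the generating function.** Suppose $I-zM$ is invertible. Run one cycle of (1) over $\mathbb C^d$, starting at $e_0=z(I-zM)^{-1}v$. It erases $\hat r(z)$ and satisfies $e_0=ze_T$. With $\rho=\|\hat r(z)\|$, summing (2) gives
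$$\rho^2-1=(|z|^2-1)\|e_T\|^2. \tag{6}$$
In particular, $\rho\le1$ when $|z|\le1$.

Next, $(1-z)e_T=\sum_ms_m$, where $s_m\in\operatorname{range}Q_m$ and $\|s\|\le1+\rho$. Also $Q_me_T=\xi_m+Q_m\sum_{l>m}s_l$. Taking the inner product with $e_T$, we get
$$|1-z|\,\|e_T\|^2\le\sum_m\|s_m\|\Big(\|\xi_m\|+\sum_{l>m}\|s_l\|\Big)\le\|s\|+\frac T2\|s\|^2\le T(1+\rho)^2 .$$
If $|z|^2-1\le|1-z|/(3T)$, then (6) yields $\rho^2-1\le(1+\rho)^2/3$, and so $\rho\le2$.

This condition holds for $z=e^{-\lambda}$ with $\lambda$ in the wedge
$$\{-\alpha+it:\ 0<t\le\pi,\ \ 0\le\alpha\le t/(15T)\},$$
because there $|z|^2-1\le3\alpha$ and $|1-z|\ge2\sin(t/2)\ge2t/\pi$.

The matrix $I-zM$ is singular at finitely many points. Since $\hat r$ is rational, our bounds show that it has no poles on the closed disc or the wedge, and they extend to those points.

**Step 3: Partial sums.** We claim that
$$\|r^{(n)}\|\le\Lambda/\pi+O(1). \tag{7}$$
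Fix a real unit tuple $c$ and put $f(z)=c^\top\hat r(z)$. Cauchy's formula for the coefficient of $z^{n-1}$ in $f(z)/(1-z)$ gives
$$c^\top r^{(n)}=\frac1{2\pi i}\int_{1-i\pi}^{1+i\pi}G(\lambda)\,d\lambda,\qquad G(\lambda)=\frac{f(e^{-\lambda})\,e^{n\lambda}}{e^\lambda-1}.$$
Throughout $|\operatorname{Re}\lambda|\le1$, $|\operatorname{Im}\lambda|\le\pi$, we have $1/|e^\lambda-1|=O(1/|\lambda|)$.

Move the contour to the imaginary axis, passing to the right of $0$ on a semicircle of radius $1/n$. The horizontal pieces cancel by periodicity, and the semicircle contributes $O(1)$. By conjugate symmetry,
$$|c^\top r^{(n)}|\le\frac1\pi\Big|\int_{1/n}^\pi G(it)\,dt\Big|+O(1).$$
Let $t_0=\min\{\pi,\ T/n,\ d/n\}$. Since $|G(it)|\le1/(2\sin(t/2))=1/t+O(1)$, the integral over $[1/n,t_0]$ has modulus at most $\Lambda+O(1)$. It remains to show that the integral over $[t_0,\pi]$ is $O(1)$ when $t_0<\pi$.

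*Case $t_0=T/n$.* Move this part of the contour across the wedge, to the segment $\lambda=t(i-\frac1{15T})$. The two connecting segments contribute $O(1/T)$. The new segment contributes at most a constant times
$$\int_{T/n}^\infty e^{-nt/(15T)}\,\frac{dt}t=O(1).$$

*Case $t_0=d/n$.* By Cramer's rule, $f$ is a ratio of polynomials of degree at most $d$. The real and imaginary parts of $f(e^{-it})$ are thus ratios of trigonometric polynomials of degree at most $d$. Each is constant or has at most $4d$ critical points per period. Both are bounded by one, so their total variation is $O(d)$. It follows that $f(e^{-it})/(e^{it}-1)$ has supremum and total variation $O(d/t_0)$ on $[t_0,\pi]$. Integrating by parts against $e^{int}$ bounds the integral by $O(d/(nt_0))=O(1)$.

This proves (7).

**Step 4: Back to the loss.** The steps of cycle $n$ satisfy $\|s\|\le1+\|r^{(n)}\|$. Its net displacement is $M^{n-1}v$, of norm at most one. Lemma 3 gives
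$$\sqrt{\frac{D_S(w_{nT})}{D_S(w_0)}}\le\frac{\Lambda/\pi+O(1)}{2\sin(\pi/2T)}+\sqrt T\le\frac T{\pi^2}(\Lambda+C).\qquad∎$$

**Proof of Remark 8.** Let $e_\infty=\lim_ne_{nT}$ and $r^{(\infty)}=\lim_nr^{(n)}$. Then $r^{(n)}=r^{(\infty)}-LM^{n-1}e_\infty$. Eq. (2) gives $\|r^{(\infty)}\|=1$ and, with zero offsets, $L^\top L=I-M^\top M$. If $M$ is symmetric, it commutes with $L^\top L$, so
$$\|LM^{n-1}e_\infty\|\le\|Le_\infty\|=\|r^{(\infty)}-r^{(1)}\|\le2 .$$
Hence $\|r^{(n)}\|\le3$, and Step 4 gives amplification $O(T^2)$. ∎

## Appendix C. Proving the lower bound (Theorem 6)

### C.1 Nearly parallel tasks

A *profile* is a tuple $p=(p_1,\dots,p_T)\in(\mathbb R^q)^T$. Its *channels* are its $q$ coordinate sequences in $\mathbb R^T$. Let $Z$ be the cyclic shift $(Zp)_m=p_{m-1}$, with $p_0=p_T$, and let $\nabla=I-Z$. Both act on each channel separately. For another cyclic order, $Z$ uses the predecessor of $m$ in that order.

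**Lemma 11.** Let $U:\mathbb R^\nu\to(\mathbb R^q)^T$ be linear. Let $b\ne0$ be a profile with $\sum_mb_m=0$ and $U^\top b=0$. Define $p(t)$ by
$$p=b+Uu,\qquad \dot u=-U^\top\nabla p,\qquad u(0)=0. \tag{8}$$
There are collections $S_\epsilon$ of whitened rank-$q$ tasks in $\mathbb R^{\nu+q}$, with offline solution $0$, such that
$$\frac{F_{\tau,S_\epsilon}(nT)}{\sigma_{S_\epsilon}^2}\longrightarrow\frac{\sum_m\|p_m(t)-p_T(t)\|^2}{\|b\|^2}\qquad\text{as }\epsilon\to0,\ \ n\epsilon^2\to t>0 .$$
The same holds for finitely many phases of prescribed positive durations that all end with task $T$. In that case (8) uses the operator $\nabla$ of the current phase.

*Proof.* Let $U_m$ be the $m$th block of $U$, and set
$$\xi_m=(-\epsilon U_m^\top b_m,\ b_m),\qquad\mathcal W_m=\xi_m+\{(v,\epsilon U_mv):v\in\mathbb R^\nu\}.$$
The vector $\xi_m$ is perpendicular to $\mathcal W_m$, so it is the offset from $0$. The offsets sum to zero by assumption. Hence $0$ is an offline solution and $T\sigma_{S_\epsilon}^2\to\|b\|^2$.

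Write points as $(u/\epsilon,x)$. Projection onto $\mathcal W_m$ is given by
$$x^+=x+(I+\epsilon^2U_mU_m^\top)^{-1}(U_mu-x)+b_m,\qquad u^+=u-\epsilon^2U_m^\top(x^+-x).$$
Thus $x^+=b_m+U_mu+O(\epsilon^2)$ and $u^+=u+O(\epsilon^2)$. In this proof, $O(\epsilon^j)$ denotes an affine function of the state whose coefficients have that order, for fixed $T$, $U$ and $b$.

The first cycle of a phase changes $u$ by $O(\epsilon^2)$. Each later cycle starts on $\mathcal W_T$, where $u$ determines $x=b_T+U_Tu+O(\epsilon^2)$. Summing its $T$ updates gives
$$u\mapsto u-\epsilon^2U^\top\nabla(b+Uu)+O(\epsilon^4).$$
This is Euler's scheme for (8), with step $\epsilon^2$ and an extra local error $O(\epsilon^4)$, so it converges to the solution.

Finally, the distance from the last iterate to $\mathcal W_m$ is the length of the corresponding projection step. This length is $(1+o(1))\|x^+-x\|$, which tends to $\|p_m(t)-p_T(t)\|$. ∎

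### C.2 Oscillators with a logarithmic spike

**Lemma 12.** Let $N\ge2$. For $0\le j<N$, let $\omega_j=j+\frac14$ and $0\le\gamma_j\le\omega_j/N$. Define
$$B=\bigoplus_{j=0}^{N-1}\begin{pmatrix}\gamma_j&\omega_j\\-\omega_j&\gamma_j\end{pmatrix},\qquad g=\frac2{\sqrt\pi}(1,0,1,0,\dots,1,0)^\top .$$
Then the solution of
$$\dot u=-Bu-\tfrac12gg^\top u+g,\qquad u(0)=0, \tag{9}$$
has *gain* $\Gamma:=g^\top u(2\pi)=\frac1\pi\ln N+O(1)$.

*Proof.* Put
$$h(\lambda)=\frac12g^\top(\lambda I+B)^{-1}g=\frac1\pi\sum_{j=0}^{N-1}\Big(\frac1{\lambda+\gamma_j-i\omega_j}+\frac1{\lambda+\gamma_j+i\omega_j}\Big).$$
By (9), the Laplace transform of $g^\top u$ is $H(\lambda)/\lambda$, where $H=2h/(1+h)$. For $\operatorname{Re}\lambda>0$ we have $\operatorname{Re}h\ge0$, so $|H|\le2\min\{1,|h|\}$.

Set $\lambda=1+i\omega$. For $|\omega|\ge2N$ we have $h=O(N/|\omega|)$. The inversion integral therefore converges absolutely, and
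$$\Gamma=\frac1\pi\operatorname{Re}\int_0^\infty\frac{e^{2\pi\lambda}H(\lambda)}\lambda\,d\omega .$$
By the same bounds, each of the ranges $[0,1]$, $[N/2,2N]$ and $[2N,\infty)$ contributes $O(1)$.

On the remaining range $1\le\omega\le N/2$, we make three changes to $h$.

1. Delete the $\gamma_j$. Since $\gamma_j\le(\omega+|\omega-\omega_j|)/N$, the error is at most
$$\sum_j\frac{\gamma_j}{1+(\omega-\omega_j)^2}=O\Big(\frac{\omega+\ln N}N\Big).$$
2. In the second fraction, replace $j+\frac14$ by $j+\frac34$. The error is at most $\sum_j(\omega+j)^{-2}=O(1/\omega)$.
3. Extend the sum to all $j\ge0$. Each added pair of fractions sums to $O(\omega/j^2)$, so the error is $O(\omega/N)$.

The result is the symmetrically summed series
$$\frac1\pi\sum_{j\in\mathbb Z}\frac1{\lambda-i/4-ij}=\coth\zeta,\qquad\zeta=\pi(\lambda-i/4).$$
Both $h$ and $\coth\zeta$ lie in the right half-plane, where $h\mapsto2h/(1+h)$ is $2$-Lipschitz. This map sends $\coth\zeta$ to $1+e^{-2\zeta}=1+ie^{-2\pi\lambda}$. Hence
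$$\frac{e^{2\pi\lambda}H(\lambda)}\lambda=\frac{e^{2\pi\lambda}}\lambda+\frac i\lambda+O\Big(\frac1{\omega^2}+\frac1N+\frac{\ln N}{N\omega}\Big).$$
Over $[1,N/2]$, the error term integrates to $O(1)$. So does the first term, by integration by parts. The second has real part $\omega/(1+\omega^2)$, which integrates to $\ln N+O(1)$. ∎

### C.3 The construction

**Realizing the oscillators.** Let $\theta_m=2\pi(m-\frac12)/T$. For integers $0<\ell<T/2$, the sequences
$$\phi_\ell=\sqrt{2/T}\,(\cos\ell\theta_m)_m,\qquad\chi_\ell=\sqrt{2/T}\,(\sin\ell\theta_m)_m$$
are orthonormal and have mean zero. With $\alpha_\ell=1-\cos(2\pi\ell/T)$ and $\beta_\ell=\sin(2\pi\ell/T)$,
$$\nabla\phi_\ell=\alpha_\ell\phi_\ell-\beta_\ell\chi_\ell,\qquad\nabla\chi_\ell=\alpha_\ell\chi_\ell+\beta_\ell\phi_\ell. \tag{10}$$

Assign to each oscillator $j$ a distinct combination of a channel and a frequency $\ell$. Give it the two profiles $\sqrt{\omega_j/\beta_\ell}\,\phi_\ell$ and $\sqrt{\omega_j/\beta_\ell}\,\chi_\ell$, supported on its channel. Let $V$ have these $2N$ profiles as columns.

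The range of $V$ is invariant under $\nabla$ and $\nabla^\top$. By (10), $V^\top\nabla V=B$ with $\gamma_j=\omega_j\tan(\pi\ell/T)$. So Lemma 12 applies provided that
$$N\le\cot(\pi\ell/T)\quad\text{for every frequency }\ell\text{ used}. \tag{11}$$

**Coupling them to the noise.** Given a profile $\psi$, set
$$b=\nabla\psi,\qquad a=\tfrac12(I+Z)\psi=\psi-\tfrac12b .$$
Scale $\psi$ so that $\|\nabla a\|=1$, which is possible for both choices below. Since $Z$ is orthogonal, $\|\nabla a\|^2=\frac12\psi^\top(I-Z^2)\psi$, and expanding gives
$$\sum_mb_m=0,\qquad a^\top b=0,\qquad a^\top\nabla a=\tfrac12,\qquad a^\top\nabla b=-1 .$$
Suppose $\psi$ is orthogonal to the range of $V$. Then so are $a$, $b$, $\nabla a$ and $\nabla b$. The map $U=ag^\top+V$ therefore satisfies $U^\top b=0$, and (8) becomes exactly (9). Consequently,
$$p(2\pi)=b+\Gamma a+Vu(2\pi). \tag{12}$$

We now apply Lemma 11 with $\epsilon^2=2\pi/n$. In both cases below, $N<2$ forces $\Lambda=O(1)$, and the claim is then trivial. So assume $N\ge2$.

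**The sharp constant.** Let $N=\lfloor\min\{\cot(\pi/T),\ (d-1)/3\}\rfloor$. Give every oscillator its own channel and frequency one, so that (11) holds. In one further channel, take $\psi_m$ proportional to $\sin(\pi m/T)$. The dimension is $2N+(N+1)\le d$.

In this last channel, (12) equals $\Gamma\psi+(1-\Gamma/2)b$. We have $\psi_T=0$, and the equality case of (4) gives $\|\psi\|\ge T\|b\|/\pi$. Also $b_m$ is proportional to $\cos(\pi(m-\frac12)/T)$, so $\sqrt T|b_T|\le\sqrt2\|b\|$. Hence
$$\frac{\big(\sum_m\|p_m-p_T\|^2\big)^{1/2}}{\|b\|}\ \ge\ \frac{|\Gamma|\,T}\pi-3\Big|1-\frac\Gamma2\Big|\ \ge\ \frac T{\pi^2}\big(\Lambda-O(1)\big),$$
where we used Lemma 12 and $\ln N=\Lambda+O(1)$.

**Single-sample tasks.** Let $q=1$ and $N=\lfloor\min\{\sqrt T/3,\ (d-1)/2\}\rfloor$, so the dimension is $2N+1\le d$. Give the oscillators the frequencies $2,\dots,N+1$. Condition (11) holds because $N\tan(\pi(N+1)/T)\le4N(N+1)/T<1$.

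Take $\psi$ proportional to $\chi_1$. Then $\|a\|=\frac12\cot(\pi/T)\|b\|$. The frequency-one component of $(p_m-p_T)_m$ is $b+\Gamma a$, whose norm is at least $|\Gamma|\,\|a\|$. Since $\ln N\ge\Lambda/2-O(1)$, the ratio above is at least $\frac T{4\pi^2}(\Lambda-O(1))$.

In both cases, Lemma 11 gives the stated bound for all sufficiently large $n$. ∎

## Appendix D. Supplementary material: Changing the cycle (Theorem 9)

The upper bound follows by applying (5) once per phase.

**Two orders.** For the lower bound, odd phases use the order $(1,\dots,T)$. Even phases use $(T/2,\dots,1,\,T/2+1,\dots,T)$. Let $\nabla_i$ be the difference operator of phase $i$.

Reversing the first half replaces $\theta_m$ by $\pi-\theta_m$ there. This preserves $\chi:=\chi_1$ and flips the sign of $\phi_1$ on the first half. Let $\phi^{(i)}$ be $\phi_1$ for odd $i$, and its flipped version for even $i$. The sequences $\chi,\phi^{(1)},\phi^{(2)}$ are orthonormal, because each half carries half of $\|\phi_1\|^2$. The pair $(\phi^{(i)},\chi)$ satisfies (10) for $\nabla_i$, with $\ell=1$.

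**A chain of profiles.** Take channels $0,\dots,R$. For $0\le i\le R$, let $a_i$ equal $\chi/(2\sqrt{\alpha_1})$ in channel $i$. For $i\ge1$, let it also equal $-\phi^{(i)}/(2\sqrt{\alpha_1})$ in channel $i-1$. Its other channels vanish. With $\kappa=\beta_1/\alpha_1=\cot(\pi/T)$, Eq. (10) gives, for $i\ge1$,
$$a_i^\top\nabla_ia_i=\frac12,\qquad a_i^\top\nabla_ia_{i-1}=-\frac\kappa4,\qquad a_{i+1}^\top\nabla_ia_i=0\quad(i<R). \tag{13}$$
Profiles $a_i$ and $a_j$ with $|i-j|\ge2$ share no channel.

**One bank of oscillators per phase.** Suppose first that $N=\lfloor\kappa\rfloor\ge2$. For each $i\in[R]$, build $V_i$ as in Appendix C.3 from the pair $(\phi^{(i)},\chi)$, using $N$ new channels. Then $V_i^\top\nabla_iV_i=B$.

Let $b=a_0$. For a large $\mu$, let $U$ have the column blocks $\mu^i(a_ig^\top+V_i)$, $i\in[R]$. The hypotheses of Lemma 11 hold, since $\chi$ has mean zero and $\chi\perp\phi^{(1)}$. Give phase $i$ the duration $2\pi\mu^{-2i}$.

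Let $u_j$ denote $\mu^j$ times the $j$th block of $u$, and put $\eta_j=g^\top u_j$ and $\eta_0=1$. Then $p=a_0+\sum_{j\ge1}(\eta_ja_j+V_ju_j)$. After rescaling phase $i$ to last $2\pi$, Eq. (8) reads
$$\dot u_j=-\mu^{2(j-i)}(a_jg^\top+V_j)^\top\nabla_ip .$$

By the last identity in (13), the right side vanishes for all $j>i$ as long as $u_j=0$ for all $j>i$. By induction on the phases, these blocks stay exactly zero throughout phase $i$. The remaining equations have coefficients that converge as $\mu\to\infty$. In the limit, the blocks $j<i$ are constant, and (13) gives
$$\dot u_i=-Bu_i-\tfrac12gg^\top u_i+\tfrac\kappa4\eta_{i-1}\,g .$$
This is (9) with a rescaled input, so phase $i$ ends with $\eta_i=\frac14\kappa\Gamma\eta_{i-1}$. By continuous dependence on the coefficients, the final value of $\eta_R$ tends to $(\kappa\Gamma/4)^R$ as $\mu\to\infty$.

Channel $R$ of the final profile has mean zero and norm $|\eta_R|\,\|b\|$. Subtracting a constant cannot reduce that norm. Lemma 11 therefore gives $\sqrt{A_R}\ge|\kappa\Gamma/4|^R$, where $\Gamma=\frac1\pi\ln T+O(1)$ by Lemma 12.

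Finally, for any even $T\ge4$, run the same argument with scalar blocks $u_i$, with $V_i=0$ and $B=0$, and with a scalar $g$. Eq. (9) then has gain $2(1-e^{-\pi g^2})$, which tends to $2$ as $g\to\infty$. This gives the other term of the maximum. It also covers the finitely many $T$ with $\kappa<2$, once $C$ is large enough. ∎
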